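# Importance Labeling in RKHS with a Limited Number of Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression needs far fewer labels when the inputs to be labeled are well chosen, and this choice is often delegated to a cheap proxy model. We determine how much a proxy of $m$ random features can achieve when it only selects the $n$ labels and the final fit uses the exact kernel. Let $\alpha$ be the exponent of eigenvalue decay. Up to logarithmic factors, the minimax error is the rate of ideal importance labeling plus the capacity-independent rate of uniform labeling at sample size $nm^{1-1/\alpha}$. Sampling by random-feature leverage scores attains this error. No other rule does better, even one that chooses features and labels adaptively from an arbitrarily large pool. The lower bound comes from a distribution in which one input is far from the span of all the others, yet with high probability is exactly indistinguishable from them after a quarter of all features have been read.

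## 1 Introduction

In many regression tasks inputs are plentiful and labels are scarce. In *importance labeling*, a learner inspects a pool of unlabeled inputs and decides which $n$ of them to label.

Murata and Suzuki (2021) studied this problem in a Reproducing Kernel Hilbert Space (RKHS). Their scheme, CRED, samples each input according to its contribution to the effective dimension. For smoothness $r$, eigenvalue decay $\alpha$ and noise variance $\sigma^2$, their error bound with a large pool is $\widetilde O(\lambda_*^{2r})$, where

$$\lambda_*=\max\Big\{n^{-\alpha},\ (\sigma^2/n)^{\frac{\alpha}{2r\alpha+1}}\Big\}.$$

To make the sampling probabilities computable, they replace the kernel by $m$ random features. Their Theorem 6.3 requires $m=\widetilde\Omega(1/\lambda_*)$. Without noise this means $n^\alpha$ features for $n$ labels, although the effective dimension is at most $n$.

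This requirement looks wasteful. The fit can be done by the kernel trick, so the features need not approximate the target. They only have to indicate which inputs are unusual. Moreover, a cleverer statistic than CRED's might detect such inputs from far fewer features. We therefore ask for the best error attainable when $m$ features are used for labeling and the final fit is unrestricted.

### Main Contributions

Put $n_m=nm^{1-1/\alpha}$.

- We prove that every labeling rule reading $m$ features, followed by any estimator, has worst-case error
$$\widetilde\Omega\Big(\lambda_*^{2r}+n_m^{-2r}+(\sigma^2/n_m)^{\frac{2r}{2r+1}}\Big).$$
Hence the requirement $m=\widetilde\Omega(1/\lambda_*)$ cannot be relaxed at any noise level, even if the features serve only to choose labels.
- We prove a matching upper bound for every $m\ge1$. It is attained by CRED probabilities computed from random features, followed by gradient descent with the exact kernel.
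- When the noise variance is bounded at every input, and not only on average, we show that the minimax error is $\widetilde\Theta(\lambda_*^{2r}+n_m^{-2r})$. Polynomially fewer features can then suffice.

Table 1 compares these results with earlier ones.

| Information used for labeling | Generalization error | Type of bound |
|---|---|---|
| None, $r\le1/2$ (Jun et al., 2019) | $n^{-2r}+(\sigma^2/n)^{\frac{2r}{2r+1}}$ | upper |
| Exact kernel, or $m\gtrsim1/\lambda_*$ features (Murata and Suzuki, 2021) | $\lambda_*^{2r}$ | upper |
| Any $m$ (this paper) | $\lambda_*^{2r}+n_m^{-2r}+(\sigma^2/n_m)^{\frac{2r}{2r+1}}$ | upper and lower |
| Any $m$, pointwise noise bound (this paper) | $\lambda_*^{2r}+n_m^{-2r}$ | upper and lower |

*Table 1: Bounds that do not involve the range of the labels, for a large pool. Logarithmic factors are omitted.*

### Related Work

**Active Regression.** The contribution ratios of CRED are ridge leverage scores (Alaoui and Mahoney, 2015; Bach, 2017). Optimal label counts are known for linear regression (Chen and Price, 2019) and noiseless $L^2$ approximation (Krieg, 2019). Gajjar et al. (2026) give recent bounds for constrained regression. In these works the whole feature map is available when labels are chosen. The term $\lambda_*^{2r}$ in our lower bound is of this familiar kind, and our contribution is the dependence on $m$.

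**Selection via Proxy.** Coleman et al. (2020) showed empirically that small models can select data for large ones. We know of no earlier minimax analysis of how the final error depends on the width of the proxy.

**Limits of Kernel Approximation.** There are lower bounds on the number of features needed to approximate a kernel matrix (Avron et al., 2017) or an RKHS ball (Bach, 2017). Others bound the number of kernel evaluations needed for learning (Cesa-Bianchi et al., 2015; Fernandez et al., 2019). None applies here, because our final predictor has the exact kernel.

**Estimation from Sublinear Samples.** The closest lower bound in spirit is that of Kong and Valiant (2018) for estimating unexplained variance under an unknown Gaussian design. If features are read as samples, that task is to estimate the distance of one input from the span of others. Their result bounds the success probability of a single estimate by a constant. We need bounded features, and we need one input to remain hidden among polynomially many.

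**Signed Cycles.** Our construction uses two classical ideas. The incidence matrix of a signed cycle is singular exactly when the product of its signs is positive (Zaslavsky, 1982). Such a parity cannot be seen from a proper part of the cycle, as in the twisted graphs of Cai et al. (1992). We use these ideas to build an outlier whose visible effect cancels exactly.

## 2 Problem Settings and Assumptions

### 2.1 Importance Labeling from $m$ Features

Let $K(x,x')=\mathbb E_{\omega\sim\pi}[\psi(x,\omega)\psi(x',\omega)]$ be a kernel with separable RKHS $H$. The pool $(x_j,y_j)_{j\le N}$ is i.i.d. from a distribution $\rho$, with input marginal $\rho_{\mathcal X}$ and regression function $f_*$.

**Definition 2.1.** A *labeling rule of width $m$* may know $\psi,\pi,r,\alpha,\sigma$, but accesses the pool only through:

1. the diagonal $(K(x_j,x_j))_{j\le N}$;
2. at most $m$ feature columns $(\psi(x_j,\omega))_{j\le N}$, for values $\omega$ of its choice;
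3. at most $n$ labels $y_j$, for indices $j$ of its choice.

Requests may be randomized, adaptive and interleaved. Afterwards, an *estimator* receives the transcript, all pool inputs, $K$ and $\rho_{\mathcal X}$, and returns any function $\hat f$. Its error is $\|\hat f-f_*\|_\rho^2$.

Independent draws $\omega\sim\pi$ are a special case, as are quasi-random and greedy choices of features.

**Notation.** We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$ and $S:H\to L^2(\rho_{\mathcal X})$ for the embedding. Let $\Sigma=S^*S$, $\mathcal L=SS^*$, $K_x=K(x,\cdot)$ and $\Sigma_N=N^{-1}\sum_jK_{x_j}\otimes K_{x_j}$. For an operator $A$, put $A_\lambda=A+\lambda I$. Implicit constants depend only on $r$, $\alpha$ and the confidence parameter $\delta$. A tilde also hides powers of $\log(2n)$.

### 2.2 Theoretical Assumptions

We use the assumptions of Murata and Suzuki's random features theorem, with scale constants set to one.

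**Assumption 1 (Bounded features).** $|\psi|\le1$.

**Assumption 2 (Smoothness).** For some $r\in(0,1]$, $f_*=\mathcal L^r\phi$ with $\|\phi\|_\rho\le1$.

**Assumption 3 (Eigenvalue decay).** For some $\alpha>1$, $\mathrm{Tr}(\Sigma^{1/\alpha})\le1$.

**Assumption 4 (Average noise).** For some $\sigma\in[0,1]$, $\mathbb E(y-f_*(x))^2\le\sigma^2$. The labels are bounded by some finite $M$.

The constant $M$ disappears from their bound as $N\to\infty$. Accordingly, our results are uniform in $M$, and hard instances may have $M$ depending on $n$. Section 6 identifies cases where $M=1$ suffices.

## 3 Proposed Algorithm

**Underlying Ideas.** The exact contribution ratio of $x_j$ at scale $\lambda$ is
$$\ell_\lambda(j)=\|\Sigma_{N,\lambda}^{-1/2}K_{x_j}\|_H^2.$$
With $m$ features we can bound these ratios at a scale $\lambda_q\approx1/m$, where their mean is at most about $m^{1/\alpha}$. For $\lambda\le\lambda_q$ we have $\ell_\lambda\le(\lambda_q/\lambda)\ell_{\lambda_q}$. So $n$ labels chosen at the coarse scale support an exact-kernel fit down to $\lambda\approx\lambda_q^{1-1/\alpha}/n\approx1/n_m$.

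**Concrete Algorithm.** We combine the labeling step of Murata and Suzuki's Algorithm 2 with the fitting step of their Algorithm 1, run at different scales.

> **Algorithm 1:** Proxy-CRED-GD$(m,\lambda_q,T)$
>
> 1. Draw $\omega_1,\dots,\omega_m\sim\pi$ independently. Set $\psi_j=m^{-1/2}(\psi(x_j,\omega_l))_{l\le m}$.
> 2. Set $\hat\ell_j=\psi_j^\top(N^{-1}\sum_i\psi_i\psi_i^\top+\lambda_qI)^{-1}\psi_j$ and $\bar\ell=N^{-1}\sum_j\hat\ell_j$.
> 3. Set $q_j=(\hat\ell_j+\bar\ell)/(2N\bar\ell)$, or $q_j=1/N$ if $\bar\ell=0$. Set $w_j=1/(Nq_j)$.
> 4. Label $n$ indices $j(1),\dots,j(n)$ drawn independently from $q$.
> 5. Set $A=\frac1n\sum_iw_{j(i)}K_{x_{j(i)}}\otimes K_{x_{j(i)}}$ and $b=\frac1n\sum_iw_{j(i)}y_{j(i)}K_{x_{j(i)}}$.
> 6. Starting from $f=0$, repeat $f\leftarrow f-\frac12(Af-b)$ for $T$ steps. Return the result $\hat f$.

## 4 Generalization Error Analysis

The upper bounds are proved in Appendices A and B, and the lower bound in Appendix C. We first compare approximate and exact ratios at every pool point.

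**Lemma 4.1 (Comparison of ratios).** *Suppose Assumption 1 holds. Fix the pool and $\lambda_q\in(0,1]$. If $\lambda_q=1$ or $m\ge C\lambda_q^{-1}\log(2N/(\lambda_q\delta))$, where $C$ is an absolute constant, then with probability at least $1-\delta$,*
$$\ell_{\lambda_q}(j)\le2\hat\ell_j+1\qquad\text{for all }j.$$

The scale that balances bias and variance is the following.

**Definition 4.1 (Attainable scale).**
$$\lambda_m=\max\Big\{\lambda_*,\ 1/n_m,\ (\sigma^2/n_m)^{\frac1{2r+1}}\Big\}.$$

**Theorem 4.2 (Upper bound).** *Suppose Assumptions 1–4 hold. Let $n,m\ge1$ and $\delta\in(0,1)$, and use $N=\lceil n^\alpha\rceil$ pool points. There are $\lambda_q$ and $T$, depending only on $n,m,r,\alpha,\sigma,\delta$, such that with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\|\hat f-f_*\|_\rho^2=\widetilde O(\lambda_m^{2r}).$$

For the converse we use *coordinate features*: $\mathcal X=[-1,1]^d$, $\pi$ is uniform on $[d]$, and $\psi(x,\omega)=x_\omega$. Their kernel is $K(x,x')=\langle x,x'\rangle/d$.

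**Theorem 4.3 (Lower bound).** *For all $n,m\ge1$ and $\sigma\in[0,1]$ there is a dimension $d$ such that the following holds for coordinate features. For every pool size $N$, every labeling rule of width $m$ and every estimator, some $\rho$ satisfying Assumptions 1–4 gives, with probability at least $1/4$,*
$$\|\hat f-f_*\|_\rho^2=\widetilde\Omega(\lambda_m^{2r}).$$

The two theorems have the following consequences.

**Necessary Width.** If $m\ge1/\lambda_*$, then $\lambda_m=\lambda_*$. If $m\le1/\lambda_*$, considering each of the two terms in $\lambda_*$ gives
$$\lambda_m/\lambda_*\ge(m\lambda_*)^{-\frac{1-1/\alpha}{2r+1}}.$$
Thus the ideal rate requires $m=\widetilde\Omega(1/\lambda_*)$, and a polynomial saving in features costs a polynomial factor in error.

**Value of a Small Proxy.** Below this threshold, features and labels act through the product $nm^{1-1/\alpha}$. For example, when $r=1/2$, $\alpha=2$ and $\sigma=0$, the minimax error is $\widetilde\Theta\big(n^{-2}+1/(n\sqrt m)\big)$.

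*Remark.* The obstruction is specific to feature access. With access to kernel entries, Musco and Musco (2017) compute adequate overestimates of the ratios from $\widetilde O(\lambda^{-1/\alpha})$ kernel evaluations per pool point. Without noise, this is $\widetilde O(n)$ evaluations per point, against the $\widetilde\Omega(n^\alpha)$ feature columns required by Theorem 4.3.

## 5 An Important Input That Features Cannot Locate

Theorem 4.3 is proved by hiding one input among $J$ equally likely ones.

**Definition 5.1 (Hiding ensemble).** Consider random distinct points $x^{(1)},\dots,x^{(J)}\in[-1,1]^d$ and a random index $i_*$. Let $\rho_{\mathcal X}$ be uniform on the points, and let $e_*$ be the indicator of $x^{(i_*)}$. This is a *$(J,\mu)$-hiding ensemble* for width $m$ if the following hold.

- **(H1)** Assumption 3 holds almost surely.
- **(H2)** With probability at least $7/8$, $e_*=\mathcal L^r\phi$ with $\|\phi\|_\rho^2\le2\mu^{-2r}\|e_*\|_\rho^2$.
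- **(H3)** Run any rule of width $m$ on a pool of any size, answering every label request with zero. There is an event $\mathcal O$ of probability at least $15/16$ such that, for each $l\le n$,
$$\mathbb P(\mathcal O\text{ holds and the }l\text{-th labeled input is }x^{(i_*)})\le1/J.$$

**Proposition 5.1.** *There are constants $m_0(\alpha)$ and $C_0$ with the following property. Let $m\ge m_0$, $d=4m$, $t=\lceil\log_2(16d)\rceil$ and $J\ge C_0td^{1/\alpha}$. Then there is a $(J,\mu)$-hiding ensemble for width $m$ in $[-1,1]^d$ with*
$$\mu=\frac{1}{192\,t^4\,J\,m^{1-1/\alpha}}.$$

Here $J\mu$ is a lower bound on the squared distance in $H$ from the hidden input to the span of the others. Giving that input one private coordinate would achieve only $1/d$. To reach $m^{-(1-1/\alpha)}$ it must deviate on about $m^{1/\alpha}$ coordinates, and a constant fraction of these will be read.

A fixed linear relation cannot conceal the deviation exactly. If ordinary inputs satisfy $\langle s,z\rangle=0$, then any distribution with the same pairwise marginals has $\mathbb E\langle s,z\rangle^2=0$ and satisfies the relation too. We therefore keep secret whether a relation exists at all.

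**Example (One block).** For $\varepsilon\in\{\pm1\}^t$, let $\chi=\prod_i\varepsilon_i$ and define, with cyclic indices,
$$(B_\varepsilon g)_i=\tfrac12(g_i-\varepsilon_ig_{i+1}).$$
Let $g$ be uniform on $[-1,1]^t$. Let $P_\varepsilon$ be the law of $B_\varepsilon g$, and let $U_\varepsilon$ be the law of $(1-\frac1t)B_\varepsilon g+\frac1te_1$. Both are supported in $[-1,1]^t$. Ordinary inputs follow $P_\varepsilon$, and the hidden input follows
$$Q_\varepsilon=P_\varepsilon+\frac\chi3\,(U_\varepsilon-P_\varepsilon).\tag{1}$$
When $\chi=1$, the law $P_\varepsilon$ lives on a hyperplane, and $Q_\varepsilon$ leaves it with probability $1/3$. When $\chi=-1$, the law $P_\varepsilon$ is full-dimensional, which leaves room to subtract the same perturbation.

**Lemma 5.2 (Exact invisibility).** *Let $t\ge3$. Each $Q_\varepsilon$ is a probability measure. Draw $\varepsilon$ uniformly. Given $\varepsilon$, draw $z^{(i_*)}\sim Q_\varepsilon$ and $z^{(i)}\sim P_\varepsilon$ for $i\ne i_*$, independently. For every proper subset $R\subsetneq[t]$, the law of $(z^{(i)}_R)_{i\le J}$ does not depend on $i_*$.*

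Proposition 5.1 concatenates about $d^{1/\alpha}/t$ independent blocks. With high probability the rule reads none of them completely, while the hidden input leaves the hyperplane in about a sixth of them.

## 6 Extension to Pointwise Noise Bounds

Assumption 4 allows the noise to concentrate on the hidden input. The following common strengthening forbids this.

**Assumption 5 (Pointwise noise).** $\mathrm{Var}(y\mid x)\le\sigma^2$ almost surely.

**Theorem 6.1.** *Under Assumptions 1–5, Theorems 4.2 and 4.3 hold with $\lambda_m$ replaced by $\max\{\lambda_*,1/n_m\}$. For $r\ge1/2$, the hard distributions can be taken to satisfy $|y|\le1$.*

The proof is in Appendix D. Up to logarithms, the width needed for the ideal rate becomes
$$\max\big\{1,\ (n\lambda_*)^{-\alpha/(\alpha-1)}\big\}.$$
This still equals $n^\alpha$ without noise. It is polynomially smaller than $1/\lambda_*$ when $\lambda_*=n^{-\gamma}$ with $0<\gamma<\alpha$.

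## Conclusion and Future Work

We determined, up to logarithmic factors, the minimax error of importance labeling from $m$ features. CRED probabilities use those features optimally in the worst case, and adaptive choices of features or labels do not improve the exponents.

Three questions remain. We do not know the correct logarithmic factors. With $M$ fixed, our results are sharp for $r\ge1/2$ under Assumption 5, and other cases may allow better rates. Finally, our hard instances have input dimension growing with $m$, so particular low-dimensional feature families may permit narrower proxies.

## A Auxiliary Results

We use two known concentration inequalities.

**Lemma A.1** (from Rudi and Rosasco, 2017, Proposition 6). *Let $v_1,\dots,v_s$ be i.i.d. in a separable Hilbert space, with $V=\mathbb E[v_1\otimes v_1]$ and $\mathrm{Tr}\,V\le2$. Put $\hat V=s^{-1}\sum_iv_i\otimes v_i$. Let $\lambda\in(0,1]$ and $F\ge1$ satisfy $\|V_\lambda^{-1/2}v_1\|^2\le F$ almost surely. There is an absolute constant $C$ such that, if $s\ge CF\log(2/(\lambda\delta))$, then $V_\lambda\preceq2\hat V_\lambda$ with probability at least $1-\delta$.*

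The cited proposition assumes $\lambda\le\|V\|$. For larger $\lambda$ the conclusion is immediate.

**Lemma A.2** (from Tropp, 2012, Theorem 1.1). *Let $v_1,\dots,v_s\in\mathbb R^p$ be independent, with $\|v_i\|^2\le F$ and $\mathbb E[v_iv_i^\top]\succeq aI$. Then $\sum_iv_iv_i^\top\succeq\frac{as}2I$ with probability at least $1-p\exp(-as/(8F))$.*

**Proof of Lemma 4.1.** For $\lambda_q=1$ the claim holds because $\ell_1(j)\le1$. Otherwise we use the standard variational formula for ridge leverage scores (see Musco and Musco, 2017):
$$\lambda_q\ell_{\lambda_q}(j)=\min_{a\in\mathbb R^N}\Big\|K_{x_j}-N^{-1/2}\sum_ia_iK_{x_i}\Big\|_H^2+\lambda_q\|a\|^2.$$
The same formula gives $\lambda_q\hat\ell_j$ when each $K_{x_i}$ is replaced by $\psi_i$.

Fix $j$ and put
$$v(\omega)=\big(\psi(x_j,\omega),\ N^{-1/2}\psi(x_1,\omega),\dots,N^{-1/2}\psi(x_N,\omega)\big),$$
so that $\|v\|^2\le2$. Let $V$ and $\hat V$ be its second moments under $\pi$ and under the $m$ sampled features. Over vectors $(1,-a)$, the quadratic form of $V_{\lambda_q}$ has minimum $\lambda_q(\ell_{\lambda_q}(j)+1)$. That of $\hat V_{\lambda_q}$ has minimum $\lambda_q(\hat\ell_j+1)$.

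Lemma A.1 with $F=2/\lambda_q$ therefore gives $\ell_{\lambda_q}(j)+1\le2(\hat\ell_j+1)$ with probability at least $1-\delta/N$. A union bound over $j$ finishes the proof. ∎

## B Proof of the Upper Bound

Given Lemma 4.1, we follow the usual spectral filter argument, as in Murata and Suzuki (2021).

**Proposition B.1.** *Suppose Assumptions 1–4 hold. Let $0<\lambda\le\lambda_q\le1$ and $T=\lceil2/\lambda\rceil$. For a large absolute constant $C$, put*
$$F=\frac{6\lambda_q^{1-1/\alpha}}{\delta\lambda},\qquad\Lambda_0=C\log\frac{2N}{\lambda\delta}.$$
*Assume $N\ge\Lambda_0/\lambda$, $n\ge\Lambda_0F$, and either $\lambda_q=1$ or $m\ge\Lambda_0/\lambda_q$. Then there is an event $E$ of probability at least $1-4\delta$ such that*
$$\mathbb E\big[\|\hat f-f_*\|_\rho^2\mathbf 1_E\big]=O\Big(\lambda^{2r}+\frac{\sigma^2F}n+\frac{\sigma^2}{\lambda N}\Big).$$

*Proof.* **The event.** The map $G\mapsto\mathrm{Tr}(GG_{\lambda_q}^{-1})$ is concave on positive operators. Apply Jensen's inequality first to the random-feature Gram matrix and then to $\Sigma_N$. Since $u/(u+\lambda_q)\le(u/\lambda_q)^{1/\alpha}$, this gives
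$$\mathbb E\bar\ell\le\mathbb E\,\mathrm{Tr}(\Sigma_N\Sigma_{N,\lambda_q}^{-1})\le\mathrm{Tr}(\Sigma\Sigma_{\lambda_q}^{-1})\le\lambda_q^{-1/\alpha}.\tag{2}$$

Let $E_0$ be the event that $\bar\ell\le\lambda_q^{-1/\alpha}/\delta$ and the conclusion of Lemma 4.1 holds. It depends only on the inputs and features, and has probability at least $1-2\delta$. Since $w_j\le2$ and $w_j\hat\ell_j\le2\bar\ell$, on $E_0$ we have
$$w_j\ell_\lambda(j)\le(\lambda_q/\lambda)(4\bar\ell+2)\le F\quad\text{for all }j.\tag{3}$$

Apply Lemma A.1 to the vectors $K_{x_j}$. Then apply it, conditionally on the inputs and features, to the vectors $\sqrt{w_{j(i)}}K_{x_{j(i)}}$. We obtain an event $E\subset E_0$ of probability at least $1-4\delta$ on which
$$\Sigma_\lambda\preceq2\Sigma_{N,\lambda}\preceq4A_\lambda.\tag{4}$$

**Decomposition.** We have $\|A\|\le2$ and $\hat f=p_T(A)b$, where $p_T(u)=\frac12\sum_{l<T}(1-u/2)^l$. Put $R_T(u)=1-up_T(u)=(1-u/2)^T$. For $u\in[0,2]$ and $\nu\in[0,1]$,
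$$(u+\lambda)p_T(u)\le1+\lambda T/2\le3,\qquad(u+\lambda)^\nu R_T(u)\le(2\lambda)^\nu.$$
The second bound follows from $0\le R_T(u)\le e^{-u/\lambda}$.

Let $f_\lambda=\Sigma_\lambda^{-1}S^*f_*$ and $\nu=\max\{r,1/2\}$. Assumption 2 and spectral calculus give
$$\|f_\lambda-f_*\|_\rho\le\lambda^r,\qquad\|\Sigma_\lambda^{1/2-\nu}f_\lambda\|_H\le\lambda^{r-\nu}.$$
On $E$, the Löwner–Heinz inequality and (4) give $\|A_\lambda^{1/2-\nu}\Sigma_\lambda^{\nu-1/2}\|\le2$. Hence $\|A_\lambda^{1/2}R_T(A)f_\lambda\|_H\le4\lambda^r$.

Since $\hat f-f_\lambda=p_T(A)(b-Af_\lambda)-R_T(A)f_\lambda$, on $E$ we obtain
$$\|\hat f-f_\lambda\|_\rho\le2\|A_\lambda^{1/2}(\hat f-f_\lambda)\|_H\le6\|A_\lambda^{-1/2}(b-Af_\lambda)\|_H+8\lambda^r.$$
Write $b-Af_\lambda=b_1+b_2$, where $b_1$ is formed from the residuals $f_*(x_j)-f_\lambda(x_j)$ and $b_2$ from the noise $y_j-f_*(x_j)$.

**Residual term.** For any operator $Z$ we have $\|(Z^*Z+\lambda I)^{-1/2}Z^*\|\le1$. Taking $Z$ to be the weighted sampling operator gives
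$$\|A_\lambda^{-1/2}b_1\|_H^2\le\frac1n\sum_iw_{j(i)}(f_*-f_\lambda)(x_{j(i)})^2.$$
The right side has expectation $\|f_*-f_\lambda\|_\rho^2\le\lambda^{2r}$.

**Noise term.** Condition on the inputs and features. The noise variables are independent, centered, and independent of the sampled indices. The number of times $j$ is sampled has second moment at most $nq_j+n^2q_j^2$. So the conditional expectation of $\|\Sigma_{N,\lambda}^{-1/2}b_2\|_H^2$ is at most
$$\frac1N\sum_j\mathrm{Var}(y\mid x_j)\,\ell_\lambda(j)\Big(\frac{w_j}n+\frac1N\Big).\tag{5}$$
By (3), (4) and $\ell_\lambda(j)\le1/\lambda$,
$$\mathbb E\big[\|A_\lambda^{-1/2}b_2\|_H^2\mathbf 1_E\big]\le2\sigma^2\Big(\frac Fn+\frac1{\lambda N}\Big).$$
Combining these bounds proves the claim. ∎

**Proof of Theorem 4.2.** Let $\Lambda=C_1\log(2n)$, with $C_1=C_1(\alpha,\delta)$ large, and let $\lambda=\Lambda^{\max\{\alpha,2\}}\lambda_m$. If $\lambda\ge1$, take $T=0$, which suffices because $\|f_*\|_\rho\le1$.

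Otherwise take $T=\lceil2/\lambda\rceil$ and $\lambda_q=\min\{1,\max\{\lambda,\Lambda/m\}\}$. Then
$$\frac Fn\le\frac6\delta\Big(\frac{\lambda^{-1/\alpha}}n+\frac{\Lambda}{n_m\lambda}\Big)\le\frac{12}{\delta\Lambda}.\tag{6}$$
Since $\lambda\ge\Lambda n^{-\alpha}$ and $N=\lceil n^\alpha\rceil$, we have $N\ge\Lambda/\lambda$, and $\Lambda_0\le\delta\Lambda/12$ for large $C_1$. Thus Proposition B.1 applies.

The definition of $\lambda$ gives
$$\frac{\sigma^2\lambda^{-1/\alpha}}n\le\lambda^{2r},\qquad\frac{\sigma^2\Lambda}{n_m\lambda}\le\lambda^{2r},\qquad\frac1{\lambda N}\le\frac{\lambda^{-1/\alpha}}n.$$
By the first inequality of (6), the bound in Proposition B.1 is therefore $O(\lambda^{2r})$. Markov's inequality gives error $O(\lambda^{2r})$ with probability at least $1-5\delta$. Replacing $\delta$ by $\delta/5$ finishes the proof. ∎

## C Proof of the Lower Bound

### C.1 One Block

**Proof of Lemma 5.2.** If $\chi=1$, then $Q_\varepsilon=\frac23P_\varepsilon+\frac13U_\varepsilon$ is a probability measure.

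Suppose $\chi=-1$. Write $B_\varepsilon=(I-W)/2$, where $(Wg)_i=\varepsilon_ig_{i+1}$. Since $W^t=-I$,
$$B_\varepsilon^{-1}=I+W+\dots+W^{t-1}.$$
Every entry of $B_\varepsilon^{-1}e_1$ is thus $\pm1$. So $U_\varepsilon$ is the image under $B_\varepsilon$ of the uniform law on
$$(1-\tfrac1t)[-1,1]^t+\tfrac1tB_\varepsilon^{-1}e_1\ \subset\ [-1,1]^t.$$
It follows that $U_\varepsilon\le(1-1/t)^{-t}P_\varepsilon\le4P_\varepsilon$. Hence $Q_\varepsilon=\frac43P_\varepsilon-\frac13U_\varepsilon$ is nonnegative, and it has mass one.

For the second claim, choose $l\notin R$. Coordinate $i$ of $B_\varepsilon g$ involves no sign other than $\varepsilon_i$. So the marginals $P_\varepsilon^R$ and $U_\varepsilon^R$ do not depend on $\varepsilon_l$. By (1), the conditional law of $(z_R^{(i)})_{i\le J}$ is
$$(P_\varepsilon^R)^{\otimes J}+\chi\,\nu_{\varepsilon,i_*},$$
where $\nu_{\varepsilon,i_*}$ is a signed measure not depending on $\varepsilon_l$. Flipping $\varepsilon_l$ flips $\chi$, so the second term averages to zero. The first term does not involve $i_*$. ∎

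**Lemma C.1.** *Suppose $\chi=1$. There is $s\in\{\pm1\}^t$, orthogonal to the range of $B_\varepsilon$, such that every point in the support of $U_\varepsilon$ has the form $B_\varepsilon g'+s/t^2$ with $\|g'\|_\infty\le2$.*

*Proof.* Put $s_1=1$ and $s_{i+1}=\varepsilon_is_i$. This is consistent around the cycle because $\chi=1$. The sum $\langle s,B_\varepsilon g\rangle=\frac12\sum_i(s_ig_i-s_{i+1}g_{i+1})$ telescopes to zero.

Set $h_i=2s_i(i-2)/t$ for $2\le i\le t+1$, where index $t+1$ means $1$. Then $(B_\varepsilon h)_1=1-1/t$ and $(B_\varepsilon h)_i=-s_i/t$ for $2\le i\le t$. So $e_1=B_\varepsilon h+s/t$, and we may take $g'=(1-1/t)g+h/t$. ∎

### C.2 Proof of Proposition 5.1

Put $D=\lfloor d^{1/\alpha}/(2t)\rfloor$ and $k=Dt$. Choose $m_0$ so that $D\ge200$ for all $m\ge m_0$. In particular, $D\ge d^{1/\alpha}/(4t)$.

Draw $i_*$ uniformly from $[J]$. Given $i_*$, take $D$ independent copies of the experiment in Lemma 5.2 and concatenate them. This gives $z^{(1)},\dots,z^{(J)}\in[-1,1]^k$, which are almost surely distinct. Define
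$$x^{(i)}=\big(z^{(i)},\,c(z^{(i)}),\,0,\dots,0\big)\in[-1,1]^d,\qquad c(z)_l=\sqrt{1-z_l^2}.$$
Finally, apply one independent uniform permutation to the $d$ coordinates of all the points. The permutation does not affect the kernel, so we ignore it in (H1) and (H2). Every point has $K(x,x)=k/d$, so the diagonal carries no information.

**Verification of (H1).** The operator $\Sigma$ has rank at most $2k$ and trace $k/d$. Hölder's inequality gives
$$\mathrm{Tr}(\Sigma^{1/\alpha})\le(2k)^{1-1/\alpha}(k/d)^{1/\alpha}\le2kd^{-1/\alpha}\le1.$$

**Verification of (H2).** Call a block *active* if it has $\chi=1$ and the hidden input was drawn from the component $U_\varepsilon$. The number $D_+$ of active blocks is binomial with parameters $D$ and $1/6$. Hence
$$\mathbb P(D_+<D/12)\le e^{-D/48}\le1/16.$$

Let $\mathbf B:\mathbb R^{2k}\to\mathbb R^d$ apply the block matrices $B_\varepsilon$ to the first $k$ coordinates, keep the next $k$, and append zeros. For $i\ne i_*$,
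$$x^{(i)}=\mathbf B\gamma^{(i)},\qquad\gamma^{(i)}=\big(g^{(i)},c(z^{(i)})\big)\in[-1,1]^{2k},$$
where the $g^{(i)}$ are independent and uniform on $[-1,1]^k$.

In an inactive block, the hidden input lies in $B_\varepsilon[-1,1]^t$. For $\chi=-1$ this follows from $Q_\varepsilon\le\frac43P_\varepsilon$. Applying Lemma C.1 to the active blocks, we obtain
$$x^{(i_*)}=\mathbf B\gamma_*+u,\qquad\|\gamma_*\|^2\le5k,\qquad u\perp\mathrm{range}(\mathbf B),\qquad\|u\|^2=D_+/t^3.\tag{7}$$

We next express $\gamma_*$ through the ordinary points with small coefficients. Condition on the signs and on $i_*$, and let $(g,c)$ be one ordinary vector $\gamma^{(i)}$. The map $g\mapsto-g$ leaves $c$ unchanged, so for $a,a'\in\mathbb R^k$,
$$\mathbb E(\langle a,g\rangle+\langle a',c\rangle)^2=\|a\|^2/3+\mathbb E\langle a',c\rangle^2.$$

Within a block, $c_l=\sqrt{1-(g_l-\varepsilon_lg_{l+1})^2/4}$. Consider its interaction term
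$$c_l-\mathbb E[c_l\mid g_l]-\mathbb E[c_l\mid g_{l+1}]+\mathbb Ec_l.$$
By symmetry, its variance is an absolute constant $v_0\le1/4$. This constant is positive, because $c_l$ has a nonzero mixed derivative and so is not a function of $g_l$ plus a function of $g_{l+1}$.

Different $l$ use different pairs of variables. Their interaction terms are therefore orthogonal to each other and to all functions of a single variable. It follows that $\mathbb E\langle a',c\rangle^2\ge v_0\|a'\|^2$, and so $\mathbb E[\gamma^{(i)}\gamma^{(i)\top}]\succeq v_0I$.

By Lemma A.2,
$$\sum_{i\ne i_*}\gamma^{(i)}\gamma^{(i)\top}\succeq\tfrac12v_0(J-1)I$$
except with probability $2k\exp(-v_0(J-1)/(16k))$. Since $J\ge2C_0kt$ and $32k\le2^t$, this probability is at most $1/16$ for large $C_0$. When the inequality holds, the minimum-norm solution of $\gamma_*=\sum_{i\ne i_*}\beta_i\gamma^{(i)}$ satisfies
$$\|\beta\|^2\le\frac{10k}{v_0(J-1)}\le1.$$

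Define $\phi_0(x^{(i_*)})=1$ and $\phi_0(x^{(i)})=-\beta_i$ for $i\ne i_*$. Then $\|\phi_0\|_\rho^2\le2\|e_*\|_\rho^2$ and $\sum_i\phi_0(x^{(i)})x^{(i)}=u$. By (7), on the support of $\rho_{\mathcal X}$,
$$(\mathcal L\phi_0)(x)=\frac{\langle u,x\rangle}{Jd}=\mu_0e_*(x),\qquad\mu_0=\frac{D_+}{t^3Jd}.$$
If $D_+\ge D/12$, then $\mu_0\ge d^{1/\alpha-1}/(48t^4J)\ge\mu$.

Finally, put $\phi=\mu_0^{-1}\mathcal L^{1-r}\phi_0$. Then $e_*=\mathcal L^r\phi$, and Hölder's inequality in an eigenbasis of $\mathcal L$ gives
$$\|\phi\|_\rho\le\mu_0^{-1}\|\mathcal L\phi_0\|_\rho^{1-r}\|\phi_0\|_\rho^r\le\sqrt2\,\mu^{-r}\|e_*\|_\rho.$$
The two failure probabilities sum to at most $1/8$, which proves (H2).

**Verification of (H3).** Write the pool as $x_j=x^{(a_j)}$, where the $a_j$ are uniform on $[J]$ and independent of the ensemble. Condition on all $a_j$ and on the rule's random seed. We may assume that the rule requests exactly $m$ distinct coordinates.

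Let $\tau=(\tau_1,\dots,\tau_m)$ list the positions of those coordinates before permutation. Given the unpermuted points and $i_*$, each new request has a position uniform among those not yet read. So $\tau$ is a uniform ordered $m$-tuple, independent of the unpermuted points and $i_*$.

Say that $l\in[k]$ is *read* if $\tau$ contains the position of $z_l$ or of $c(z)_l$. Let $\mathcal O$ be the event that every block has an unread index. A fixed set of $t$ positions lies in $\tau$ with probability at most $(m/d)^t$. Hence
$$\mathbb P(\mathcal O^c)\le D\,2^t(m/d)^t=D\,2^{-t}\le1/16.$$

The run with zero labels is a function of $\tau$ and of the values $z_l^{(i)}$ at read indices $l$. Fix any $\tau$ for which $\mathcal O$ holds. By Lemma 5.2 applied to each block, these values are independent of $i_*$. So the index in $[J]$ of each labeled input is independent of $i_*$, and equals it with probability $1/J$. ∎

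### C.3 From Hiding Ensembles to Error Bounds

**Lemma C.2.** *Suppose a $(J,\mu)$-hiding ensemble exists for width $m$. Put*
$$\Delta=\begin{cases}\mu^{2r}/2,&J\ge4n,\\ \min\{\mu^{2r}/2,\ \sigma^2J/(4n)\},&J<4n.\end{cases}$$
*For every $N$, rule and estimator, some $\rho$ satisfying Assumptions 1–4 gives error at least $\Delta$ with probability at least $1/4$. If $J\ge4n$, this $\rho$ is noiseless and has $y^2\le J\mu^{2r}$.*

*Proof.* Draw the ensemble and an independent uniform sign $\zeta$. Let $p=\min\{1,J/(4n)\}$. Set $h=\sqrt{J\Delta}$ if the event in (H2) holds, and $h=0$ otherwise. With independent Bernoulli$(p)$ variables $\xi_j$, define
$$y_j=\zeta h\,e_*(x_j)\,\xi_j/p.$$
Then $f_*=\zeta he_*$. When $h=0$, Assumptions 2 and 4 are trivial. Otherwise $\|f_*\|_\rho^2=\Delta$, and Assumption 2 holds because $2\mu^{-2r}\Delta\le1$. The average noise variance is then $\Delta(1-p)/p\le\sigma^2$.

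Couple the true run with the run that answers zero to every label request. Let $\mathcal G$ be the event that the event in (H2) and $\mathcal O$ both hold, and that no index $j$ labeled in the zero run has $e_*(x_j)\xi_j=1$. The $\xi_j$ are independent of the zero run, so (H3) gives
$$\mathbb P(\mathcal G)\ge1-\tfrac18-\tfrac1{16}-\tfrac{np}J\ge\tfrac9{16}.$$

The event $\mathcal G$ does not involve $\zeta$. On it the two runs coincide, so the estimator returns the same $\hat f$ for both signs. The two possible targets are at distance $2\sqrt\Delta$, so the error is at least $\Delta$ for one of the signs. Thus the error is at least $\Delta$ with probability at least $9/32$ under the random choice of $\rho$. Some fixed $\rho$ does at least as badly. ∎

**Proof of Theorem 4.3.** There is a simple hiding ensemble for every power of two $J$ and every width. Take the rows of a $J\times J$ Hadamard matrix, multiply them by $J^{(1-\alpha)/2}$, and choose $i_*$ uniformly. Then $\mathcal L=J^{-\alpha}I$, and the inputs do not depend on $i_*$. So (H1)–(H3) hold with $\mu=J^{-\alpha}$.

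A rule of width $m$ is also a rule of any larger width. We may therefore assume $m\ge m_0$, at the cost of a constant factor. With $t$ as in Proposition 5.1, put
$$\theta=m^{-(1-1/\alpha)}\,t^{-\max\{4,\alpha-1\}}.$$
For every power of two $J$ there is a hiding ensemble with
$$\mu=\Omega\big(\max\{J^{-\alpha},\ \theta/J\}\big).$$
Indeed, if $J\ge C_0td^{1/\alpha}$, we take the better of the Hadamard ensemble and Proposition 5.1. For smaller $J$ we have $J^{1-\alpha}=\Omega(\theta)$, so the Hadamard ensemble suffices.

Apply Lemma C.2 with the following values of $J$, each rounded up to a power of two. The last two are needed only when $\sigma>0$.

1. The choice $J=4n$ gives $\Delta=\Omega\big(n^{-2r\alpha}+(\theta/n)^{2r}\big)$.
2. The choice $J=(n/\sigma^2)^{1/(2r\alpha+1)}$ gives $\Delta=\Omega\big((\sigma^2/n)^{\frac{2r\alpha}{2r\alpha+1}}\big)$.
3. The choice $J=(\theta^{2r}n/\sigma^2)^{1/(2r+1)}$, if it is at least one, gives $\Delta=\Omega\big((\sigma^2\theta/n)^{\frac{2r}{2r+1}}\big)$. If it is less than one, this expression is at most $\sigma^2/n$ and is covered by the second choice.

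We use the best of the three choices, which also fixes $d$. If $m\ge n^\alpha$, then $\lambda_m=\lambda_*$ and the terms without $\theta$ suffice. Otherwise $t=O(\log(2n))$, so $\theta/n=\widetilde\Omega(1/n_m)$. In both cases $\Delta=\widetilde\Omega(\lambda_m^{2r})$. ∎

## D Proof for Pointwise Noise Bounds

**Proof of Theorem 6.1.** *Upper bound.* Choose the parameters as in Theorem 4.2, with $\max\{\lambda_*,1/n_m\}$ in place of $\lambda_m$. The hypotheses of Proposition B.1 are verified as before. Under Assumption 5, the expectation of (5) is at most
$$\frac{3\sigma^2}n\,\mathbb E\,\mathrm{Tr}(\Sigma_N\Sigma_{N,\lambda}^{-1})\le\frac{3\sigma^2\lambda^{-1/\alpha}}n\le3\lambda^{2r}.$$
Here we used $w_j\le2$, $N\ge n$ and (2) at scale $\lambda$. The rest of the proof is unchanged.

*Lower bound.* The first choice of $J$ in the proof of Theorem 4.3 gives $\widetilde\Omega(n^{-2r\alpha}+n_m^{-2r})$ with noiseless labels. Both ensembles have $\mu\le1/J$, so $y^2\le J\mu^{2r}\le1$ when $r\ge1/2$.

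The remaining term, $(\sigma^2/n)^{2r\alpha/(2r\alpha+1)}$, follows from Assouad's standard argument. Let $\sigma>0$, and let $J$ be $(16n/\sigma^2)^{1/(2r\alpha+1)}$ rounded up to a power of two. If $J\ge4n$, the term is $O(n^{-2r\alpha})$ and is already covered.

Otherwise put $h=J^{-r\alpha}$, so that $h^2\le\sigma^2J/(16n)\le\sigma^2/4$. On the Hadamard points, let the label at $x^{(i)}$ take the values $\pm\sigma$ with mean $\zeta_ih$, where $\zeta\in\{\pm1\}^J$. Assumptions 1–5 hold, and $|y|\le1$.

Flipping $\zeta_i$ changes only the label law at $x^{(i)}$, with Kullback–Leibler divergence at most $4h^2/\sigma^2$. By the chain rule, the divergences between the law of all observations under $\zeta$ and under its $J$ single flips sum to at most $4nh^2/\sigma^2\le J/4$. By Pinsker's and Jensen's inequalities, the average of the corresponding total variation distances is at most $8^{-1/2}$.

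For uniform $\zeta$, the fraction of indices with $\zeta_i\hat f(x^{(i)})\le0$ therefore has expectation at least $(1-8^{-1/2})/2>0.32$. This fraction is at least $1/16$ with probability greater than $1/4$. On that event the error is at least
$$h^2/16=\Omega\Big((\sigma^2/n)^{\frac{2r\alpha}{2r\alpha+1}}\Big).$$
Fixing the worst $\zeta$ completes the proof. ∎
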